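\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{An Optimal Simulation Lemma for Every Error Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case value error of a misspecified model when its accuracy varies from state to state. The answer is a one-dimensional minimization that depends on the distribution of local errors the policy encounters, and it is attained for every such distribution. It implies and improves both the simulation lemma of Lobel and Parr, which uses only the largest error, and the occupancy-weighted lemma, which uses only the mean. We then apply the same technique to average Hellinger error. There we find the exact range of possible values in the long-horizon limit, and show that the best constant in the associated square-root bound is $e/2$.
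\end{abstract}

\section{Introduction}

An agent that learns a model of its environment rarely learns it equally well everywhere. Familiar states are predicted accurately, while a few others may be predicted very badly. How far can the agent trust the values it computes from such a model? The simulation lemma \citep{kearns2002} answers in terms of the largest one-step error. \citet{lobel2024} found the best possible answer of that form, using the fact that probability mass which has already gone astray cannot be lost again. Their bound cannot be lowered as a function of the largest error, but a single badly modeled state makes it nearly vacuous. The usual alternative averages errors over the states the policy visits. That bound is linear, however, and again charges repeatedly for the same mass.

We remove both weaknesses at once. Theorem~\ref{thm:profile} makes no uniform accuracy assumption, contains both existing bounds as special cases, and is exact for each distribution of local errors and each discount factor. The proof follows a function of the two occupancy measures through one step of the dynamics. Changing that function gives Theorem~\ref{thm:hellinger}, which treats Hellinger error and is optimal as the discount factor approaches one. We finish with consequences for planning and exploration.

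\section{Background and Related Work}
\label{sec:background}

We work with finite Markov Decision Processes (MDPs) $\M=(\mathcal S,\mathcal A,R,T,\gamma)$, with rewards $R(s,a)\in[0,1]$, transition probabilities $T(s'|s,a)$, and discount $\gamma\in(0,1)$. We call $H=\gamma/(1-\gamma)$ the effective horizon and write $[x]^+=\max(x,0)$. For probability vectors $p$ and $q$, the total variation distance and squared Hellinger distance are
\[
\mathrm{TV}(p,q)=\tfrac12\lVert p-q\rVert_1=1-\sum_i\min(p_i,q_i),
\qquad
h(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\]
Earlier bounds on value error can be grouped by what they assume about the model.

\paragraph{Uniform Error}
\citet{lobel2024} is the closest work to ours. They bound the overlap of the true and modeled state distributions at each timestep, and note a related argument of \citet{jiang2016}. We borrow their use of overlap and their decomposition of value error around it. Our first tightness construction generalizes their two-state example.

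\paragraph{Average Error}
Weighting local errors by visitation is standard in the analysis of learned models; see, for example, \citet{ross2012} and \citet{dann2026}. For total variation error the resulting bound is Equation~\ref{eq:linear} below. There are also versions for KL divergence, which become infinite if the model rules out a transition that can occur.

\paragraph{Hellinger Error}
Hellinger distance is the quantity controlled by standard guarantees for maximum likelihood. For two processes with the same start, let $\eta$ be the sum of the one-step squared Hellinger distances, in expectation under one of them. It is known that their laws satisfy $\mathrm{TV}^2\le C\eta$ for an absolute constant $C$. The chain rule of \citet{jayram2009} gives $C=7$ in the form of \citet[Lemma D.2]{foster2024}, and $C=4$ in the form quoted by \citet{hu2026}. The best constant we know of is older. \citet{kabanov1986} bound the $L_1$ distance by four times the square root of the expected Hellinger process, which is $C=2$ in our normalization. The square-root rate in Theorem~\ref{thm:hellinger} is therefore not new. To our knowledge, the optimal constant $C=e/2$ and the exact value-dependent curve are.

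\paragraph{Additional Structure}
Given the entire model and an uncertainty set for each state, worst-case values can be computed by robust dynamic programming \citep{iyengar2005}. Other bounds use properties of the value function \citep{muller1997}. These results draw on information that we do not assume, and ours do not subsume them.

\section{Main Result}

Let $\M$ and $\hat\M$ differ only in their transitions and rewards. Fix a stationary policy $\pi$ and a start distribution $\nu$, which may be a single state. Let $P,\hat P$ be the state-to-state transition matrices under $\pi$, with rows $P_s,\hat P_s$, and let $R,\hat R$ now denote the vectors of expected rewards under $\pi$. The occupancy measure and normalized value are
\[
d=(1-\gamma)\sum_{t=0}^\infty\gamma^t\nu P^t,
\qquad
v=\langle d,R\rangle=(1-\gamma)\,\E_{s\sim\nu}[V^\pi_s]\in[0,1],
\]
where $V^\pi_s$ is the expected discounted return from $s$. Define $\hat d$ and $\hat v$ in the same way for $\hat\M$. The local errors at a state $s$ are
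\[
\epsilon_s=|R_s-\hat R_s|,\qquad \delta_s=\mathrm{TV}(P_s,\hat P_s).
\]
The \emph{error profile} $\mu$ is the distribution of $(\epsilon_s,\delta_s)$ when $s\sim d$. The roles of the two MDPs can be exchanged, so all of our bounds also hold with errors weighted by $\hat d$.

\subsection{Existing Simulation Lemmas}

Suppose that $\epsilon_s\le\epsilon_R$ and $\delta_s\le\epsilon_T/2$ at every state, where $\epsilon_R\le1$ and $\epsilon_T\le2$. After multiplication by $1-\gamma$, the theorem of \citet{lobel2024} reads
\begin{equation}
|v-\hat v|\le B(\epsilon_R,\epsilon_T/2),
\qquad\text{where}\quad
B(\epsilon,\delta)=\frac{\epsilon+H\delta}{1+H\delta}.
\label{eq:lp}
\end{equation}
On $[0,1]^2$, the function $B$ takes values in $[0,1]$ and is nondecreasing in each argument. The occupancy-weighted lemma instead states
\begin{equation}
|v-\hat v|\le L(\mu),\qquad\text{where}\quad L(\mu)=\E_\mu[\epsilon+H\delta].
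\label{eq:linear}
\end{equation}
The two can be uninformative simultaneously. Take $H=100$ and exact rewards, with $\delta=0.009$ on $99.9\%$ of the occupancy and $\delta=1$ on the rest. Both bounds exceed $0.99$. Theorem~\ref{thm:profile} will show that the true worst case is about $0.526$.

\subsection{Bounding Occupancy Distance}

We compare $d$ with $\hat d$ directly, without separating timesteps. Call $F:[0,\infty)^2\to\mathbb R$ \emph{sublinear} if it is subadditive and $F(ca,cb)=cF(a,b)$ for all $c\ge0$. A maximum of linear functions is sublinear.

\begin{lemma}
\label{lem:flow}
Let $F$ be sublinear, and suppose that numbers $c_s$ satisfy
\[
\sum_{s'}F(d_sP_{s,s'},\,\hat d_s\hat P_{s,s'})\le F(d_s,\hat d_s)+c_s\quad\text{for all }s.
\]
Then $\sum_sF(d_s,\hat d_s)\le F(1,1)+H\sum_sc_s$.
\end{lemma}

\begin{proof}
The definition of occupancy gives
\[
(d_{s'},\hat d_{s'})=(1-\gamma)\nu_{s'}\,(1,1)+\gamma\sum_s(d_sP_{s,s'},\,\hat d_s\hat P_{s,s'}).
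\]
Apply $F$ and sum over $s'$. With $D=\sum_sF(d_s,\hat d_s)$, sublinearity yields $D\le(1-\gamma)F(1,1)+\gamma(D+\sum_sc_s)$. Solving for $D$ proves the claim.
\end{proof}

For total variation we choose $F(a,b)=-\min(a,b)$. Write $m_s=\min(d_s,\hat d_s)$ for the overlap of the occupancies. Since
\[
\sum_{s'}\min(d_sP_{s,s'},\,\hat d_s\hat P_{s,s'})\ge m_s\sum_{s'}\min(P_{s,s'},\hat P_{s,s'})=m_s(1-\delta_s),
\]
Lemma~\ref{lem:flow} applies with $c_s=m_s\delta_s$ and gives
\begin{equation}
\sum_s m_s(1+H\delta_s)\ge1.
\label{eq:overlap}
\end{equation}
The errors here are weighted by $m$, so only mass on which the two MDPs still agree is charged.

For Hellinger distance we need a less obvious function. Proving a sharp inequality by exhibiting a special function is the method of \citet{burkholder1984}. The function suited to our problem is
\[
G(a,b)=\max_{0\le u\le1}\,(1-u)(e^ub-a).
\]
It is sublinear, nonnegative (take $u=1$), and nondecreasing in $b$.

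\begin{lemma}
\label{lem:G}
For all $a,b\ge0$, all $w\in(0,1]$, and all probability vectors $p,q$,
\begin{align}
G\Big(a,\frac{b}{we^w}\Big)&\le\frac{(\sqrt b-w\sqrt a)^2}{w},\label{eq:Gpoint}\\
\sum_iG(ap_i,bq_i)&\le G(a,b)+a\,h(p,q).\label{eq:Gstep}
\end{align}
\end{lemma}

\begin{proof}
Put $r=\sqrt b-w\sqrt a$. For $u\in[0,1)$, the Cauchy--Schwarz inequality and $1+x\le e^x$ give
\[
b=(r+w\sqrt a)^2\le(1-u+w)\Big(\frac{r^2}{1-u}+wa\Big)\le e^{w-u}\Big(\frac{r^2}{1-u}+wa\Big).
\]
Hence $(1-u)(e^{u-w}b/w-a)\le r^2/w$. This is also true at $u=1$, proving Equation~\ref{eq:Gpoint}.

When $a=0$, Equation~\ref{eq:Gstep} is an equality by homogeneity. Otherwise, rescale so that $a=1$. If $b\ge1/e$, write $b=1/(we^w)$ with $w\in(0,1]$. By Equation~\ref{eq:Gpoint},
\[
\sum_iG(p_i,bq_i)\le\sum_i\frac{(\sqrt{q_i}-w\sqrt{p_i})^2}{w}
=\frac{1+w^2}{w}-2\sum_i\sqrt{p_iq_i}
=\frac{(1-w)^2}{w}+h(p,q).
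\]
Choosing $u=w$ in the definition of $G$ shows that $(1-w)^2/w\le G(1,b)$, as required. If $b<1/e$, monotonicity and the case $w=1$ bound the sum by $h(p,q)$, which suffices because $G\ge0$.
\end{proof}

\subsection{A Tight Bound for Every Error Profile}

Equation~\ref{eq:overlap} leads to our main theorem.

\begin{theorem}
\label{thm:profile}
For any two MDPs, policy, and start distribution with error profile $\mu$,
\begin{equation}
|v-\hat v|\;\le\;\Phi(\mu):=\min_{0\le\lambda\le1}\Big\{\lambda+\E_\mu\big[(1+H\delta)\,[B(\epsilon,\delta)-\lambda]^+\big]\Big\}.
\label{eq:main}
\end{equation}
For every $\gamma\in(0,1)$ and every finitely supported distribution $\mu$ on $[0,1]^2$, there is an instance with error profile $\mu$ for which equality holds.
\end{theorem}

\begin{proof}
We prove the inequality here and give the instance in Section~\ref{sec:tight}. Splitting each occupancy at the overlap,
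\[
v-\hat v=\langle d-m,R\rangle+\langle m,R-\hat R\rangle-\langle\hat d-m,\hat R\rangle .
\]
The first and third inner products both lie in $[0,\,1-\sum_sm_s]$. Therefore
\begin{equation}
|v-\hat v|\le1-\sum_sm_s(1-\epsilon_s).
\label{eq:split}
\end{equation}
For $\lambda\in[0,1]$, add $(1-\lambda)\big(\sum_sm_s(1+H\delta_s)-1\big)$ to the right side. This quantity is nonnegative by Equation~\ref{eq:overlap}, so
\begin{align}
|v-\hat v|&\le\lambda+\sum_sm_s\big(\epsilon_s+H\delta_s-\lambda(1+H\delta_s)\big)\nonumber\\
&=\lambda+\sum_sm_s(1+H\delta_s)\big(B(\epsilon_s,\delta_s)-\lambda\big)\label{eq:dual}\\
&\le\lambda+\sum_sd_s(1+H\delta_s)\,[B(\epsilon_s,\delta_s)-\lambda]^+,\nonumber
\end{align}
where the last step uses $0\le m_s\le d_s$.
\end{proof}

Equation~\ref{eq:main} has the form of the conditional value-at-risk formula of \citet{rockafellar2000}. It averages the local bounds $B(\epsilon,\delta)$ over the worst unit of mass of the measure $(1+H\delta)\mu$. It relates to the earlier lemmas as follows.
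\begin{itemize}
\item Choosing $\lambda=B(\epsilon_R,\epsilon_T/2)$ recovers Equation~\ref{eq:lp}. When this value is positive, lowering $\lambda$ gives a strict improvement unless the states attaining it already have mass at least one under $(1+H\delta)\mu$.
\item Choosing $\lambda=0$ recovers Equation~\ref{eq:linear}. If every visited state has some transition error, the objective has slope $-H\,\E_\mu[\delta]<0$ there, so the improvement is strict.
\item The objective is at least $\lambda$. Dropping the positive part shows that it is also at least $(1-\lambda)L(\mu)$. Hence $\Phi\ge L/(1+L)$, and no bound based on the error profile can improve on $\min(L,1)$ by more than a factor of two.
\end{itemize}

Often only a moment of the transition error is known. Equations~\ref{eq:lp} and~\ref{eq:linear} then correspond to the two ends of a family of optimal bounds.

\begin{corollary}
\label{cor:moment}
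Let $1\le p\le\infty$ and $\sigma,\epsilon_R\in[0,1]$. Suppose that $\epsilon_s\le\epsilon_R$ for all $s$ and $\lVert\delta\rVert_{L^p(d)}\le\sigma$. Then
\[
|v-\hat v|\le\epsilon_R+(1-\epsilon_R)g_p,
\qquad
g_p=\max\big\{g\in[0,\gamma]:g\le H\sigma(1-g)^{1-1/p}\big\},
\]
and equality is attained for all values of the parameters.
\end{corollary}

\begin{proof}
Let $g=1-\sum_sm_s$. Equation~\ref{eq:overlap} says that $g\le H\sum_sm_s\delta_s$. Using $\delta_s\le1$ gives $g\le H(1-g)$, that is, $g\le\gamma$. Using H\"older's inequality and $m\le d$ gives $g\le H\sigma(1-g)^{1-1/p}$. Thus $g\le g_p$, and Equation~\ref{eq:split} yields the bound. Equality is shown in Section~\ref{sec:tight}.
\end{proof}

Here $g_1=\min(\gamma,H\sigma)$ and $g_\infty=H\sigma/(1+H\sigma)$. For root-mean-square error, the answer is
\[
g_2=\min\Big(\gamma,\ \frac{2H\sigma}{H\sigma+\sqrt{H^2\sigma^2+4}}\Big).
\]

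\subsection{A Tight Bound for Hellinger Error}
\label{sec:hellinger}

Going below $\Phi$ requires information beyond the error profile. Total variation treats a slight change to a likely transition in the same way as the creation of a new transition, whereas Hellinger distance distinguishes them. Define
\[
\eta=H\sum_sd_s\,h(P_s,\hat P_s),
\qquad
U(x,\eta)=\inf_{k>0}\ \frac{x+k}{1+k}\,e^{\eta/k}.
\]

\begin{theorem}
\label{thm:hellinger}
If $R=\hat R$, then
\begin{equation}
1-U(1-v,\eta)\;\le\;\hat v\;\le\;U(v,\eta).
\label{eq:range}
\end{equation}
For arbitrary reward functions,
\begin{equation}
|v-\hat v|\le\E_\mu[\epsilon]+\sqrt{\tfrac e2\,\eta}.
\label{eq:sqrt}
\end{equation}
Both ends of Equation~\ref{eq:range} are tight as $\gamma\to1$, and $e/2$ cannot be replaced by a smaller absolute constant.
\end{theorem}

\begin{proof}
Tightness is again left to Section~\ref{sec:tight}. Fix $f\in[0,1]^{\mathcal S}$ and set $x=\langle d,f\rangle$ and $y=\langle\hat d,f\rangle$. We show that
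\begin{equation}
y\le U(x,\eta)\qquad\text{and}\qquad y-x\le\sqrt{e\eta/2}.
\label{eq:goal}
\end{equation}
Taking $f=\hat R$ and $f=1-\hat R$ then proves both statements, because $|\langle d,\hat R\rangle-v|\le\E_\mu[\epsilon]$. If $\eta=0$, the transitions agree at every visited state, so $y=x$ and Equation~\ref{eq:goal} holds. Assume from now on that $\eta>0$.

Fix $w\in(0,1]$ and let $F(a,b)=G(a,b/(we^w))$. By Lemma~\ref{lem:G}, we have $F(1,1)\le(1-w)^2/w$, and Lemma~\ref{lem:flow} applies with $c_s=d_sh(P_s,\hat P_s)$. Thus
\begin{equation}
\sum_sF(d_s,\hat d_s)\le\frac{(1-w)^2}{w}+\eta.
\label{eq:potential}
\end{equation}
Since $F\ge0$, for each $u\in[0,1)$ the left side is at least
$\sum_sf_sF(d_s,\hat d_s)\ge(1-u)(e^{u-w}y/w-x)$. Rearranging,
\begin{equation}
y\le e^{w-u}\Big(wx+\frac{w\eta+(1-w)^2}{1-u}\Big).
\label{eq:twoparam}
\end{equation}

The expression minimized in $U$ has logarithmic derivative $(\eta_x(k)-\eta)/k^2$ in $k$, where
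\[
\eta_x(k)=\frac{(1-x)k^2}{(1+k)(x+k)}.
\]
As $k$ ranges over $(0,\infty)$, the function $\eta_x$ increases from $0$ to $1-x$. If $\eta\ge1-x$, the infimum is approached as $k\to\infty$, and $U(x,\eta)=1\ge y$. Otherwise it is attained at the $k$ for which $\eta_x(k)=\eta$. With this $k$, choose $w=1/(1+k)$ and $u=x/(x+k)$. Then
\[
w-u=\frac\eta k,\qquad
w\eta+(1-w)^2=\frac{k^2}{(1+k)(x+k)},\qquad
1-u=\frac{k}{x+k},
\]
and Equation~\ref{eq:twoparam} becomes $y\le e^{\eta/k}(x+k)/(1+k)=U(x,\eta)$.

For the second part of Equation~\ref{eq:goal}, suppose that $y>x$, and let $t=(y-x)/(2y)\in(0,\frac12]$. Using $k=\eta/t$ in the first part gives $y(t+\eta)\le e^t(xt+\eta)$. Because $x=(1-2t)y$, this is
\[
\eta\,(e^t-y)\ge ty\big(1-(1-2t)e^t\big).
\]
Multiply by $y$, and use $y(e^t-y)\le e^{2t}/4$ and $4t^2y^2=(y-x)^2$. The result is $\eta\ge(y-x)^2\psi(t)$, where
\[
\psi(t)=\frac{1-(1-2t)e^t}{te^{2t}}=2e^{-t}-\int_1^2e^{-zt}\,dz .
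\]
Finally, $\psi'(t)=-2e^{-t}+\int_1^2ze^{-zt}\,dz\le0$, so $\psi(t)\ge\psi(\frac12)=2/e$.
\end{proof}

This bound can be smaller than Equation~\ref{eq:lp} by an unbounded factor. Suppose rewards are exact and $|\hat P_{s,s'}-P_{s,s'}|=\kappa P_{s,s'}$ for all $s,s'$. Then $\delta_s=\kappa/2$ and $\eta\le H\kappa^2$. With $\kappa=H^{-3/4}$ and $H\to\infty$, Equation~\ref{eq:lp} tends to $1$, while Equation~\ref{eq:sqrt} is $O(H^{-1/4})$. Appendix~\ref{app:finite} extends Theorem~\ref{thm:hellinger} to finite-horizon, history-dependent processes.

\subsection{Proof of Tightness}
\label{sec:tight}

All of the MDPs in this section have a single action.

\paragraph{Theorem~\ref{thm:profile}}
Let $\mu$ place mass $\mu_i>0$ on $(\epsilon_i,\delta_i)$, and order the atoms so that $B_i=B(\epsilon_i,\delta_i)$ is nonincreasing. We select mass greedily, as in the fractional knapsack problem. Since $\sum_i\mu_i(1+H\delta_i)\ge1$, there are an index $j$ and numbers $m_i\in[0,\mu_i]$ with
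\begin{equation}
m_i=\mu_i\ \ (i<j),\qquad m_i=0\ \ (i>j),\qquad\sum_im_i(1+H\delta_i)=1.
\label{eq:greedy}
\end{equation}
Let $\rho=\sum_im_i\in(0,1]$. For each atom, create a core state $s_i$ and an overflow state $o_i$, and add one sink $z$. The start distribution is $\nu(s_i)=m_i/\rho$. Define a second distribution by $\omega(o_i)=(\mu_i-m_i)/(1-\rho)$. (If $\rho=1$, all $\delta_i$ vanish and $\omega$ can be any distribution on the overflow states.) Writing $\mathbf 1_z$ for the point mass at $z$, set
\[
\begin{array}{c|cc|cc}
\text{state}&R&\hat R&P&\hat P\\\hline
s_i&1&1-\epsilon_i&(1-\delta_i)\nu+\delta_i\omega&(1-\delta_i)\nu+\delta_i\mathbf 1_z\\
o_i&1&1-\epsilon_i&\omega&(1-\delta_i)\omega+\delta_i\mathbf 1_z\\
z&0&0&\mathbf 1_z&\mathbf 1_z
\end{array}
\]
Both $s_i$ and $o_i$ have local errors $(\epsilon_i,\delta_i)$.

Let $\bar\delta=\sum_im_i\delta_i/\rho$, so that $\rho(1+H\bar\delta)=1$. In either MDP, the time-$t$ distribution restricted to the core is $(1-\bar\delta)^t\nu$. The occupancy of $s_i$ is therefore $\nu(s_i)/(1+H\bar\delta)=m_i$. In $\M$, the remaining occupancy $1-\rho$ is distributed according to $\omega$, so $o_i$ receives $\mu_i-m_i$ and the error profile is exactly $\mu$. In $\hat\M$, the remaining occupancy lies on $z$. It follows that $v=1$ and $\hat v=\sum_im_i(1-\epsilon_i)$. With $\lambda=B_j$, Equation~\ref{eq:greedy} gives
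\[
v-\hat v=\lambda+\sum_im_i(1+H\delta_i)(B_i-\lambda)
=\lambda+\sum_i\mu_i(1+H\delta_i)[B_i-\lambda]^+\ge\Phi(\mu).
\]
Together with the upper bound, this proves equality. The construction uses a random start state. Appendix~\ref{app:start} gives the exact bound when the start state is fixed and its errors are known.

\paragraph{Corollary~\ref{cor:moment}}
With $g=g_p$, apply the construction to the profile that has mass $1-g$ at $\big(\epsilon_R,\,g/(H(1-g))\big)$ and mass $g$ at $(\epsilon_R,0)$. The two conditions defining $g_p$ ensure that $\delta\le1$ and $\lVert\delta\rVert_{L^p(d)}\le\sigma$. Equation~\ref{eq:greedy} holds with $m=(1-g,0)$, so the start state is deterministic and $v-\hat v=1-(1-g)(1-\epsilon_R)$, as claimed.

\paragraph{Theorem~\ref{thm:hellinger}}
Fix $x\in(0,1)$ and $k>0$. Take a chain of states $0,\dots,n$, started at $0$, together with a sink. State $n$ and the sink are absorbing. In both MDPs, state $n$ has reward $1$ and all other states have reward $0$. Let $S_j=1-j(1-x)/n$. From a state $j<n$, the process advances to $j+1$ unless it falls into the sink, which happens with probability
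\[
p_j=\frac{1-x}{nS_j}\quad\text{in }\M,
\qquad
q_j=p_j\Big(\frac{S_j}{S_j+k}\Big)^2\quad\text{in }\hat\M .
\]
In $\M$, state $j$ is reached with probability $S_j$, so $Hd_j=\gamma^{j+1}S_j$ for $j<n$. As $\gamma\to1$,
\[
v\to x,\qquad\hat v\to\prod_{j<n}(1-q_j),\qquad\eta\to\sum_{j<n}S_j\,h(P_j,\hat P_j).
\]
Since $q_j\le p_j\le1/(nx)$, we have $h(P_j,\hat P_j)=p_jk^2/(S_j+k)^2+O(n^{-2})$ and $-\log(1-q_j)=q_j+O(n^{-2})$, uniformly in $j$. Now let $n\to\infty$. The Riemann sums converge, giving
\[
\eta\to\int_x^1\frac{k^2\,dS}{(S+k)^2}=\eta_x(k),
\qquad
-\log\hat v\to\int_x^1\frac{S\,dS}{(S+k)^2}=\log\frac{1+k}{x+k}-\frac{\eta_x(k)}{k}.
\]
Thus $(v,\eta,\hat v)$ approaches $\big(x,\eta_x(k),U(x,\eta_x(k))\big)$. Varying $k$ covers all $\eta\in(0,1-x)$, and the case $x=0$ follows by continuity. Letting $k\to\infty$ shows that a budget of $\eta=1-x$ already allows $\hat v\to1$. Replacing the reward $R$ by $1-R$ treats the lower end of Equation~\ref{eq:range}. Finally, $k=1$ and $x\to0$ give $\eta\to\frac12$ and $\hat v\to\sqrt e/2$, so $(\hat v-v)^2/\eta\to e/2$. \qed

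\subsection{Value Loss of the Planned Policy}

A standard argument, also used by \citet{lobel2024}, turns evaluation bounds into planning bounds. Let $\pi^*$ and $\hat\pi^*$ be optimal in $\M$ and $\hat\M$, and use superscripts to indicate the policy. Because $\hat v^{\pi^*}\le\hat v^{\hat\pi^*}$,
\[
v^{\pi^*}-v^{\hat\pi^*}
\le(v^{\pi^*}-\hat v^{\pi^*})+(\hat v^{\hat\pi^*}-v^{\hat\pi^*})
\le\sum_{\pi=\pi^*,\,\hat\pi^*}\min\Big\{\Phi(\mu^\pi),\ \E_{\mu^\pi}[\epsilon]+\sqrt{\tfrac e2\eta^\pi}\Big\}.
\]
This never exceeds their bound $2B(\epsilon_R,\epsilon_T/2)$, and it requires accuracy only where these two policies go. We do not claim that it is tight for every pair of profiles.

\subsection{Application to Exploration}

Exploration methods in the style of \citet{kearns2002} maintain a set of known states, on which $\epsilon_s\le\epsilon_R$ and $\delta_s\le\epsilon_T/2$, and have no guarantee elsewhere. Let $q$ be the occupancy of the unknown states and let $B_0=B(\epsilon_R,\epsilon_T/2)$. Choose $\lambda=B_0$ in Theorem~\ref{thm:profile}. The integrand vanishes at known states and is at most $(1+H)(1-B_0)$ at unknown ones. Therefore
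\[
|v-\hat v|\le B_0+(1-B_0)\,\frac{q}{1-\gamma}.
\]
For $q\le1-\gamma$, equality holds in the construction of Section~\ref{sec:tight}, applied with mass $q$ at $(1,1)$ and mass $1-q$ at $(\epsilon_R,\epsilon_T/2)$. The bound of Lobel and Parr is the case $q=0$, in which the policy never leaves the known states.

\section{Conclusion}

We have given a simulation lemma that is exact for every distribution of reward and total variation errors along a policy. The uniform and average-error lemmas each correspond to one choice of its free parameter, and the same argument yields optimal bounds for every moment between them. For average Hellinger error, a different function of the occupancies gives the optimal constant and the exact long-horizon range of values. The Hellinger bound is valid at every discount factor, but we have proved it tight only in the limit. Finding the exact range at a fixed discount is a natural next step.

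\appendix

\section{Bound for a Fixed Start State}
\label{app:start}

Suppose that $\nu$ is concentrated on a state $s_0$ with errors $(\epsilon_0,\delta_0)$. Let $\mu'$ be the distribution of local errors under $dP$, the occupancy from time $1$ onward. The overlap decomposes as $m=(1-\gamma)\nu+\gamma m'$, where $m'=\min(dP,\hat d\hat P)\le dP$. Substituting into Equation~\ref{eq:dual} gives, for every $\lambda\in[0,1]$,
\begin{equation}
|v-\hat v|\le\lambda+(1-\gamma)(1+H\delta_0)\big(B(\epsilon_0,\delta_0)-\lambda\big)
+\gamma\,\E_{\mu'}\big[(1+H\delta)[B(\epsilon,\delta)-\lambda]^+\big].
\label{eq:start}
\end{equation}

The minimum over $\lambda$ is the exact worst case for every $(\epsilon_0,\delta_0)$ and every finitely supported $\mu'$. To see this, apply the greedy selection of Equation~\ref{eq:greedy} to $\mu'$, stopping when $\sum_im'_i(1+H\delta_i)=1-\delta_0$. Build the core, overflow, and sink states from $m'$ and $\mu'$ as before. Add a start state $s_0$ that is never re-entered, with the rewards and transitions of a core state whose errors are $(\epsilon_0,\delta_0)$. If $\delta_0=1$, omit the core and take $j=1$.

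The occupancy of $s_i$ is now $\gamma m'_i$ in both MDPs, and that of $o_i$ in $\M$ is $\gamma(\mu'_i-m'_i)$. The profile from time $1$ onward is therefore $\mu'$. Equation~\ref{eq:overlap} is an equality, since $(1-\gamma)(1+H\delta_0)+\gamma(1-\delta_0)=1$. Equation~\ref{eq:split} is an equality as before. Hence Equation~\ref{eq:start} is an equality at $\lambda=B_j$.

\section{Hellinger Bound in the Finite-Horizon Setting}
\label{app:finite}

Let $Q$ and $\hat Q$ be laws of a sequence $X_1,\dots,X_n$ on a finite alphabet, specified by conditional distributions that may depend on the entire past. Set
\[
\eta=\E_Q\sum_{t=1}^n h\big(Q(\cdot|X_{<t}),\hat Q(\cdot|X_{<t})\big).
\]
With $F$ as in Section~\ref{sec:hellinger}, let $D_t=\sum_{x_{1:t}}F\big(Q(x_{1:t}),\hat Q(x_{1:t})\big)$. Applying Equation~\ref{eq:Gstep} to each prefix shows that $D_t-D_{t-1}$ is at most the $t$-th term of $\eta$. Since $D_0=F(1,1)$, we obtain $D_n\le(1-w)^2/w+\eta$. This takes the place of Equation~\ref{eq:potential}, and the rest of that proof is unchanged. For every function $f$ of the trajectory with values in $[0,1]$, such as a normalized return,
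\[
\E_{\hat Q}[f]\le U\big(\E_Q[f],\eta\big),
\qquad\text{and consequently}\qquad
\mathrm{TV}(Q,\hat Q)^2\le\frac e2\,\eta .
\]
The chains of Section~\ref{sec:tight}, run for $n$ steps with $f$ the indicator of reaching state $n$, show that both bounds are tight as $n\to\infty$. The optimal value of the constant $C$ in Section~\ref{sec:background} is therefore $e/2$.

\end{document}
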